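\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{natbib}

\newcommand{\HH}{{\cal H}}
\newcommand{\GG}{{\cal G}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\Ldim}{{\rm Ldim}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\NP}{{\rm NP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Short Certificates of Realizability and Proper Sample Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many examples it takes to certify that a distributed labeled
sample is consistent with some hypothesis in a class $\HH$. Kane, Livni, Moran
and Yehudayoff showed that certificates of size polylogarithmic in the sample
size $n$ require finite VC-dimension, and asked whether this condition is
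sufficient. We answer positively in two broad cases. First, every class of
VC-dimension $d$ over $b$-bit instances has certificates of size $O(d\log b)$,
which is polylogarithmic even for instances of length quasi-polynomial in $n$.
Second, every class of Littlestone dimension $\ell$, over any domain, has
certificates of size $O(\ell+d\log\log n)$. The latter result extends to Boolean
combinations of such classes with linear separators. Our main tool is a {\em
proper} sample compression scheme of size $O(d\log\log|\HH|)$ for every finite
class. This improves exponentially on the dependence on $d$ in the
$O(d2^d\log\log|\HH|)$ bound of Moran, Shpilka, Wigderson and Yehudayoff. The
question for arbitrary VC classes over unrestricted domains remains open.
\end{abstract}

\section{Introduction}

Two parties each hold labeled data, and someone who has seen both datasets
claims that a single hypothesis from a known class fits all of it. How many of
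the examples must be shown to the parties before each can confirm the claim by
looking only at its own data? The natural evidence is the hypothesis itself.
However, the class may be huge or infinite, so the hypothesis has to be pointed
out by means of the data. Questions of this kind arise in several places:

\begin{enumerate}
\item Several sites wish to check that a model family is adequate for their
combined data, with the help of a server that they do not trust.

\item A learner wishes to keep only a few training examples, from which it can
later rebuild a model that fits the entire training set and still belongs to the
prescribed family.

\item In the complexity theory of distributed classification, the classes that
have short certificates of {\em inconsistency} have a combinatorial
characterization, as do the classes for which consistency can be decided with
little communication \citep{KLMY19}. A characterization is missing for
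certificates of {\em consistency}.
\end{enumerate}

It is essential here that the hypothesis belong to the class. Boosting describes
a majority vote that fits the data using $O(d\log n)$ examples, but a majority
vote can fit data that no member of the class fits. For instance, if $\HH$
consists of the indicator functions of single points in a finite domain, then a
majority of three members labels the whole domain negative, while no member
does.

\subsection{Our Contributions}

\cite{KLMY19} say that a class is in $\NP$ if realizable samples of size $n$
have certificates consisting of ${\rm polylog}(n)$ examples and bits. They prove
that every class in $\NP$ has finite VC-dimension and leave the converse open.
We prove the converse whenever the instances are not extremely long, and
whenever the class is learnable online. All our certificates come from proper
sample compression schemes.

Our main result, Theorem~\ref{thm:finite}, is that every finite class of
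VC-dimension $d$ has a proper compression scheme that uses
\[
O\Big(d\log\Big(2+\frac{\log|\HH|}{d}\Big)\Big)
\]
examples and $O(d)$ bits, for samples of any size. Over $\{0,1\}^b$ this is
$O(d\log b)$. In particular, every class with at most $2^{{\rm poly}(d)}$ members
has a proper scheme of size $O(d\log d)$, which is optimal up to logarithmic
factors. The scheme connects the hypotheses by a tree in which each instance
distinguishes the endpoints of only a few edges. If the root is inconsistent
with the sample, then some edge joins a consistent hypothesis to an inconsistent
one, and a single example narrows the search to few edges.

This result lets us replace $B$ bits of side information in any proper scheme by
$O(d\log B)$ examples (Theorem~\ref{thm:trade}), which is useful for infinite
classes too. We use it to show that every class of Littlestone dimension $\ell$
is in $\NP$, with certificates of size $O(\ell+d\log\log n)$
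(Theorem~\ref{thm:online}). We then obtain size $O(\log\log n)$ for every fixed
Boolean combination of Littlestone classes and linear separators, even when
their parameters are coupled arbitrarily (Theorem~\ref{thm:mixed}). The results
carry over to the agnostic case. Appendix~\ref{app:table} collects the bounds.

We fall short of a complete answer to the question of \cite{KLMY19}: for a
general VC class over an infinite domain we obtain no bound in terms of $d$ and
$n$ alone. Our results show that a counterexample must have infinite Littlestone
dimension, and that its hard samples cannot be confined to any set of
$2^{2^{{\rm polylog}(n)}}$ instances.

\subsection{Related Work}

\cite{KLMY19} introduced the realizability problem in a model where an example
and a bit each cost one unit. They showed that it can be decided with
polylogarithmic communication exactly when both the VC-dimension and a
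Helly-type parameter, the coVC-dimension, are finite. Their protocol places
these classes in $\NP$. None of our bounds involves the coVC-dimension.

Sample compression was introduced by \cite{LW86}. \cite{FW95} gave schemes of
size $\log|\HH|$ for finite classes and asked whether size $O(d)$ is always
possible. The general schemes of \cite{Freund95} and \cite{MY16} have sizes
$O(d\log n)$ and $2^{O(d)}$ respectively. Both output majority votes, and so do
not certify realizability. The closest result to Theorem~\ref{thm:finite} is the
scheme of size $O(d2^d\log\log|\HH|)$ due to \cite{MSWY15}, which also uses
Haussler's packing bound to shrink the class repeatedly. To our knowledge, no
bound of the form ${\rm poly}(d)\log\log|\HH|$ was known for proper schemes.
Spanning trees of low crossing number, and their construction by reweighting,
are due to \cite{Welzl88} and \cite{CW89}. We repeat that construction in order
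to track the dependence on $d$. What we add is its recursive use for
compression.

In Section~\ref{sec:online} the sender transmits only the counterexamples of an
online learner, which the receiver replays. This device was used for compression
by \cite{FW95} and for distributed learning by \cite{BBFM12}. The alternative in
Lemma~\ref{lem:alternative} is close to arguments of \cite{HLM21} and to the
notion of irreducibility of \cite{GGKM21}. Section~\ref{sec:mixed} uses the
standard decomposition of a cell of an arrangement into simplices, as in
\cite{Clarkson88}. Treating an order-like part and a stable part separately is
in the spirit of the decomposition of types by \cite{Simon20}, which assumes
finite VC-dimension for all families definable in a first-order theory.

\section{Model and Objectives}

Let $X$ be an instance space and let $\HH\subseteq\{\pm1\}^X$ be a nonempty class
of VC-dimension at most $d$, where $d\ge1$. An {\em example} is a pair
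$(x,y)\in X\times\{\pm1\}$, and a {\em sample} is a nonempty finite sequence of
examples. A function $h$ is {\em consistent} with a sample $S$ if $h(x)=y$ for
all $(x,y)\in S$. The sample is {\em realizable} if some $h\in\HH$ is consistent
with it. Logarithms are to base two unless written $\ln$.

We write $\cl{\HH}$ for the closure of $\HH$ in the product topology. It consists
of the functions that agree with some member of $\HH$ on each finite set of
instances. The class $\cl{\HH}$ is compact, and it has the same realizable
samples and the same VC-dimension as $\HH$. A finite class equals its closure.

\subsection*{Certificates}

We follow \cite{KLMY19}. Alice holds a sample $S_a$, Bob holds a sample $S_b$,
and their concatenation $S$ has size $n$. A certificate is a sequence of
examples and bits, and its size is its length.\footnote{As observed by
\cite{KLMY19}, bits can be simulated by examples with constant overhead. The
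resource being measured is the number of examples, and not the number of bits
needed to write them down.} We say that $\HH$ has {\em certificates of size
$T(n)$} if there are predicates $A$ and $B$ with the following two properties.
If $S$ is realizable, then some certificate $P$ of size at most $T(n)$, whose
examples come from $S$, satisfies both $A(S_a,P)$ and $B(S_b,P)$. If $S$ is not
realizable, then no certificate of size at most $T(n)$ satisfies both.

\subsection*{Proper Compression}

\begin{defn}
A {\em proper $(k,s)$-scheme} for samples of size $n$ is a map $\rho$ that takes a
sequence of at most $k$ examples and a string of at most $s$ bits, and returns a
member of $\cl{\HH}$. We require that for every realizable sample $S$ of size at
most $n$, there are a sequence $P$ of examples from $S$ and a string $u$ such that
$\rho(P,u)$ is consistent with $S$. The {\em size} of the scheme is $k+s$.
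\end{defn}

The examples are ordered, as they are in a certificate. If they must be stored
as a set, then $O(k\log k)$ further bits restore the sequence.

A proper $(k,s)$-scheme gives certificates of size $k+s$. Each party computes
$\rho(P,u)$ and accepts if it is consistent with its own sample. If both accept,
then a member of $\cl{\HH}$ is consistent with $S$, so $S$ is realizable. The same
certificate serves any number of parties.

\subsection*{Tools}

We use four standard facts about a class of VC-dimension at most $d$.
\begin{enumerate}
\item[(F1)] Its restriction to $N$ instances has at most $(N+1)^d$ members
\citep{Sauer72}.

\item[(F2)] The dual class, in which the roles of instances and hypotheses are
exchanged, has VC-dimension less than $2^{d+1}$ \citep{Assouad83}.

\item[(F3)] Let $\mu$ be a finitely supported distribution on instances. If every
two of $m\ge2$ hypotheses disagree with probability at least $\eta>0$ under
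$\mu$, then $m\le e(d+1)(2e/\eta)^d$ \citep{Haussler95}. This is at most
$(30/\eta)^d$. Hence among any $m\ge2$ hypotheses, some two disagree with
probability at most $30m^{-1/d}$.

\item[(F4)] There is an absolute constant $c$ with the following property. For
every finitely supported distribution $\mu$ and every integer $M\ge cd/\eta^2$,
some sequence of $M$ points from the support of $\mu$ estimates
$\Pr_\mu[h(x)=1]$ to within $\eta$ for all hypotheses $h$ simultaneously
\citep{VC71,Talagrand94}.
\end{enumerate}

\section{Baseline approaches and lower bounds}

There are two immediate proper schemes. One keeps all $n$ examples. The other
names a consistent hypothesis using $\lceil\log|\HH|\rceil$ bits, which is
$O(db)$ over $\{0,1\}^b$ by (F1). In the other direction, \cite{KLMY19} show that
a class of VC-dimension exactly $d$ requires certificates of size
$\tilde\Omega(\min(d,n))$.

The definition of a certificate does not require it to name a hypothesis.
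However, when the consistent hypothesis is unique, naming it cannot be avoided.

\begin{theorem}
Suppose $\HH$ has certificates of size $T(n)$. Then for every $n$ there is a map
$\rho$ with the following property. If $S$ has size $n$ and exactly one $h\in\HH$
is consistent with $S$, then $\rho(P)=h$ for some sequence $P$ of at most $T(2n)$
bits and examples from $S$.
\end{theorem}

\begin{proof}
For each such $S$, give a copy of $S$ to both parties and let $P(S)$ be a
certificate that both accept. Suppose $P(S)=P(S')=P$. Then $A(S,P)$ and $B(S',P)$
both hold, so the concatenation of $S$ and $S'$ is realizable. Thus $S$ and $S'$
have the same unique consistent hypothesis, which we take to be $\rho(P)$.
\end{proof}

We therefore work with proper schemes from now on.

\section{Finite classes and spanning trees}
\label{sec:finite}

Consider a tree whose vertices are hypotheses. We say that an instance $x$ {\em
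splits} the edge $\{g,g'\}$ if $g(x)\ne g'(x)$.

\begin{lemma}
\label{lem:tree}
Let $\GG$ be a class of VC-dimension at most $d$ with $m$ members, where
$2^{28d}<m<\infty$. Then $\GG$ has a spanning tree in which every instance splits
at most $m^{1-1/(4d)}-1$ edges.
\end{lemma}

\begin{proof}
Identify two instances if every member of $\GG$ gives them the same label. By
(F1) and (F2), the number $N$ of instances that remain satisfies
$\log N\le 2^{d+1}\log(m+1)$.

Give each of these instances weight one, and call all hypotheses active. While
there are $j\ge2$ active hypotheses, do the following.
\begin{enumerate}
\item Using (F3), choose two active hypotheses that disagree on at most a
$30j^{-1/d}$ fraction of the total weight.
\item Join them by an edge, and make one of them inactive.
\item Double the weight of every instance that splits the new edge.
\end{enumerate}
Each hypothesis is joined, when it becomes inactive, to one that is still
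active. So the edges form a spanning tree.

The final total weight is at most $N\prod_{j=2}^m(1+30j^{-1/d})$. An instance
that splits $\kappa$ edges has final weight $2^\kappa$. Since
$\sum_{j=2}^m j^{-1/d}\le\sum_{j=1}^m j^{-1/(2d)}\le 2m^{1-1/(2d)}$, we get
\[
\kappa\;\le\;\log N+\frac{30}{\ln 2}\sum_{j=2}^m j^{-1/d}
\;\le\;2^{d+1}\log(m+1)+88\,m^{1-1/(2d)} .
\]
Because $m>2^{28d}$, we have $2^{d+1}\le m^{1/14}$ and $\log(m+1)\le m^{1/4}$. The
first term is therefore at most $m^{1/2}\le m^{1-1/(2d)}$. Finally,
$m^{1/(4d)}>128$, so
\[
\kappa+1\;\le\;90\,m^{1-1/(2d)}\;\le\; m^{1-1/(4d)}. \qedhere
\]
\end{proof}

The next lemma is the main step. It says that one example can shrink the set of
candidates polynomially while keeping a candidate that is consistent with the
{\em entire} sample. The smaller set is not the version space of that example,
which might contain all but one of the hypotheses.

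\begin{lemma}
\label{lem:step}
Let $\GG$ be as in Lemma~\ref{lem:tree}. One can assign to every example $z$ a
nonempty subclass $\GG[z]\subseteq\GG$ with $|\GG[z]|\le m^{1-1/(4d)}$, so that the
following holds. Whenever some member of $\GG$ is consistent with a sample $S$,
there is $z\in S$ such that some member of $\GG[z]$ is consistent with $S$.
\end{lemma}

\begin{proof}
Fix the tree of Lemma~\ref{lem:tree} and a root $g_0$. Let $z=(x,y)$. Every edge
split by $x$ has exactly one endpoint that gives $x$ the label $y$. Let $\GG[z]$
consist of these endpoints together with $g_0$. The size bound follows from
Lemma~\ref{lem:tree}.

If $g_0$ is consistent with $S$, then any $z\in S$ will do. Otherwise, walk along
the tree from a consistent hypothesis to $g_0$. Some step of this walk leads from
a hypothesis $g$ that is consistent with $S$ to a hypothesis $g'$ that is not.
Choose $z=(x,y)\in S$ with $g'(x)\ne y$. Since $g(x)=y$, the instance $x$ splits
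the edge $\{g,g'\}$, and $g\in\GG[z]$.
\end{proof}

\begin{theorem}
\label{thm:finite}
Every finite class $\HH$ of VC-dimension at most $d$ has a proper
$(k,28d)$-scheme, valid for samples of all sizes, where
\[
k=\Big\lceil 4d\,\ln\max\Big(1,\frac{\log|\HH|}{28d}\Big)\Big\rceil .
\]
In particular, every class of VC-dimension at most $d$ over $\{0,1\}^b$ has
certificates of size $O(d\log(b+1))$.
\end{theorem}

\begin{proof}
Fix in advance the assignment of Lemma~\ref{lem:step} for every subclass of $\HH$
that has more than $2^{28d}$ members. Fix also an ordering of $\HH$. A realizable
sample $S$ is compressed as follows.
\begin{enumerate}
\item Set $\GG_0=\HH$.
\item While $|\GG_i|>2^{28d}$, choose $z_{i+1}\in S$ such that
$\GG_{i+1}=\GG_i[z_{i+1}]$ contains a hypothesis consistent with $S$.
\item Output $z_1,z_2,\ldots$, together with the index of a consistent hypothesis
within the last class. This index takes $28d$ bits.
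\end{enumerate}
The choice in Step 2 is possible by Lemma~\ref{lem:step} and induction. The
classes $\GG_i$ are determined by $z_1,z_2,\ldots$, so the map $\rho$ can
recompute them and return the indexed hypothesis. This hypothesis belongs to
$\HH$ and is consistent with $S$.

After $i$ iterations we have
$\log|\GG_i|\le(1-\frac1{4d})^i\log|\HH|\le e^{-i/(4d)}\log|\HH|$. So there are at
most $k$ iterations. Over $\{0,1\}^b$, (F1) gives $\log|\HH|\le d(b+1)$, which
proves the last statement.
\end{proof}

\noindent
{\em Example (single points):} Let $\HH$ consist of the indicators
$h_1,\ldots,h_N$ of the points of $\{1,\ldots,N\}$, and let $S$ contain only
negative examples. Each example eliminates just one hypothesis, so version
spaces shrink very slowly. In the path $h_1,\ldots,h_N$, however, every instance
splits at most two edges. If $h_j$ is the first consistent hypothesis and $j>1$,
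then $(j-1,-1)$ belongs to $S$ and narrows the search to three candidates.

\medskip
\noindent
{\em Example (classes with short descriptions):} If each member of $\HH$ can be
described by ${\rm poly}(d)$ bits, then the scheme has size $O(d\log d)$. This
holds for any instance space and any way of interpreting the descriptions.

\medskip
Only the trees for the classes $\GG_i$ that actually occur need to be built. With
a fixed rule for breaking ties, compression and reconstruction thus take time
polynomial in the size of the sample and of the table of values of $\HH$.

\section{Trading bits for examples}

Theorem~\ref{thm:finite} also applies to infinite classes once a few examples
have reduced them to finite lists.

\begin{theorem}
\label{thm:trade}
If $\HH$ has a proper $(k,s)$-scheme for samples of size $n$, then it has a proper
scheme for samples of size $n$ that uses $k+O(d\log(2+s/d))$ examples and
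$28d+\lceil\log(k+1)\rceil$ bits.
\end{theorem}

\begin{proof}
Let $\rho$ be the given scheme. For a sequence $P$ of at most $k$ examples, let
$\HH_P$ be the set of all $\rho(P,u)$, as $u$ ranges over strings of at most $s$
bits. This is a subclass of $\cl{\HH}$, so it has VC-dimension at most $d$, and it
has fewer than $2^{s+1}$ members. Given a realizable sample $S$, choose a sequence
$P$ from $S$ such that $\HH_P$ contains a hypothesis consistent with $S$. Output
$P$, its length, and the compression of $S$ given by Theorem~\ref{thm:finite} for
the class $\HH_P$. The receiver reads off $P$, forms $\HH_P$, and applies the
reconstruction map for that class.
\end{proof}

Consequently, to place a VC class in $\NP$ it is enough to give a proper scheme
with ${\rm polylog}(n)$ examples and as many as $2^{{\rm polylog}(n)}$ bits.

\section{Online-learnable classes}
\label{sec:online}

We now remove all restrictions on the size of the domain. Recall that the
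Littlestone dimension $\Ldim(\GG)$ is the largest depth of a complete binary tree,
with instances at its internal nodes, such that the labels along every branch
are realized by $\GG$. It equals the optimal mistake bound of $\GG$, and it is at
least the VC-dimension \citep{Littlestone88}. Taking the closure does not change
it. We set $\Ldim(\emptyset)=-1$.

Write $\GG_{x,y}=\{g\in\GG:g(x)=y\}$. For a nonempty class $\GG$ of finite
Littlestone dimension, let $\sigma_\GG(x)$ be a label $y$ that maximizes
$\Ldim(\GG_{x,y})$. This is the prediction of Littlestone's Standard Optimal
Algorithm. The classes $\GG_{x,1}$ and $\GG_{x,-1}$ cannot both have dimension
$\Ldim(\GG)$, so
\begin{equation}
\label{eq:drop}
\Ldim(\GG_{x,-\sigma_\GG(x)})<\Ldim(\GG)\qquad\text{for every } x\in X .
\end{equation}
Sending the counterexamples to these predictions leads to a function that is
consistent with the sample, but it need not lie in $\cl{\HH}$. The next lemma
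deals with this. Either the function is refuted by a short list of instances, or
it can be replaced by a member of a short list of hypotheses. Neither list
depends on the sample.

\begin{lemma}
\label{lem:alternative}
Let $\GG$ be a nonempty closed class of VC-dimension at most $d$, let
$\sigma:X\to\{\pm1\}$, and let $n\ge1$. At least one of the following holds.
\begin{enumerate}
\item[(i)] There is a set $T$ of $O(dn^2)$ instances such that every $g\in\GG$
disagrees with $\sigma$ somewhere on $T$.
\item[(ii)] There is a list $L$ of $O(2^dn^2)$ members of $\GG$ such that, for any
$n$ instances, some member of $L$ agrees with $\sigma$ on all of them.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $\{x:g(x)\ne\sigma(x)\}$, for $g\in\GG$, form a class of VC-dimension at
most $d$. Let $c$ be the constant in (F4), and put
\[
t=\lceil 64cdn^2\rceil,\qquad M=\lceil 64c\,2^{d+1}n^2\rceil .
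\]
Suppose that no set of at most $t$ instances satisfies (i).

Fix a nonempty finite set $X_0\subseteq X$ and a distribution $\mu$ on $X_0$. By
(F4), some $t$ instances estimate all the probabilities
$\Pr_\mu[g(x)\ne\sigma(x)]$ to within $1/(8n)$. Some $g\in\GG$ agrees with $\sigma$
on these instances, and hence has $\Pr_\mu[g(x)\ne\sigma(x)]\le1/(8n)$.

This holds for every $\mu$, and $\GG$ has finitely many restrictions to $X_0$. By
the minimax theorem, there is a finitely supported distribution $\nu$ on $\GG$
with $\Pr_{g\sim\nu}[g(x)\ne\sigma(x)]\le1/(8n)$ for every $x\in X_0$. Now apply
(F4) to $\nu$ and the dual class, using (F2). We obtain $g_1,\ldots,g_M\in\GG$
such that
\begin{equation}
\label{eq:few}
|\{j: g_j(x)\ne\sigma(x)\}|\;\le\;\frac{M}{4n}
\end{equation}
for every $x\in X_0$.

For each single $x$, condition \eqref{eq:few} defines a closed subset of the
compact space $\GG^M$. We have shown that any finitely many of these subsets
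intersect. So one tuple $(g_1,\ldots,g_M)$ satisfies \eqref{eq:few} for all
$x\in X$. Any $n$ instances rule out at most $M/4$ of its entries, which proves
(ii).
\end{proof}

\begin{theorem}
\label{thm:online}
Let $\HH$ have VC-dimension $d\ge1$ and Littlestone dimension $\ell<\infty$. Then
for every $n$, it has a proper scheme of size $O(\ell+d\log\log 4n)$ for samples
of size $n$. In particular, $\HH$ is in $\NP$.
\end{theorem}

\begin{proof}
If $n\le\ell$ we keep the whole sample, so assume that $d\le\ell<n$. For every
nonempty closed $\GG\subseteq\cl{\HH}$, apply Lemma~\ref{lem:alternative} to $\GG$
and $\sigma_\GG$, and fix in advance either a set $T_\GG$ as in (i) or a list
$L_\GG$ as in (ii).

Given a realizable sample $S$, the sender chooses $h\in\HH$ consistent with $S$.
It starts with $\GG=\cl{\HH}$ and repeatedly performs the first of the following
steps that applies, using two bits to say which one it is.
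\begin{enumerate}
\item If some $(x,y)\in S$ has $y\ne\sigma_\GG(x)$, send this example and replace
$\GG$ by $\GG_{x,y}$.
\item If a set $T_\GG$ was fixed, send the index of an instance $x\in T_\GG$ with
$h(x)\ne\sigma_\GG(x)$, and replace $\GG$ by $\GG_{x,-\sigma_\GG(x)}$.
\item Otherwise, send the index of a member of $L_\GG$ that agrees with
$\sigma_\GG$ on all instances of $S$, and stop.
\end{enumerate}
The class $\GG$ remains closed and always contains $h$, so the instance required
in Step 2 exists. The receiver can follow every update of $\GG$, and it returns
the hypothesis named in Step 3. When that step is reached, Step 1 does not
apply, so $\sigma_\GG$ is consistent with $S$. The returned hypothesis is therefore
consistent with $S$ as well, and it lies in $\cl{\HH}$.

By \eqref{eq:drop}, Steps 1 and 2 each decrease $\Ldim(\GG)$. Since $\GG$ is never
empty, they occur at most $\ell$ times in total. Step 2 costs $O(\log(dn))$ bits,
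and Step 3 costs $O(d+\log n)$ bits. We thus have a proper scheme with $\ell$
examples and $s=O(\ell\log n)$ bits.

Finally, apply Theorem~\ref{thm:trade}. The number of bits falls to
$O(d+\log\ell)$. The number of additional examples is
\[
O\big(d\log(2+s/d)\big)=O\big(d\log(2\ell/d)+d\log\log 4n\big)
=O(\ell+d\log\log 4n). \qedhere
\]
\end{proof}

\noindent
{\em Example (lines over any field):} Let $X$ be a plane over an arbitrary field,
and let $\HH$ be any collection of lines. Two positive examples determine a line,
so the mistake bound is at most two. Realizability thus has certificates of size
$O(\log\log n)$, with a constant that depends neither on the field nor on the
collection.

\section{Combining with linear separators}
\label{sec:mixed}

Classes defined by real inequalities usually have infinite Littlestone
dimension. We now show that they can be combined freely with the classes of the
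previous section.

Let $\Theta$ be any set of parameters. Suppose each $\theta\in\Theta$ determines a
function $g_\theta:X\times\{1,\ldots,r\}\to\{\pm1\}$ and a vector
$w_\theta\in\mathbb{R}^p$. Fix maps $\phi_1,\ldots,\phi_r:X\to\mathbb{R}^p$ and a
function $F$ with values in $\{\pm1\}$, and define
\[
h_\theta(x)=F\big(x,\;g_\theta(x,1),\ldots,g_\theta(x,r),\;
\sgn\langle w_\theta,\phi_1(x)\rangle,\ldots,
\sgn\langle w_\theta,\phi_r(x)\rangle\big),
\]
where $\sgn$ takes values in $\{-1,0,1\}$. The relation between $g_\theta$ and
$w_\theta$ is arbitrary.

\begin{theorem}
\label{thm:mixed}
Suppose $\{g_\theta:\theta\in\Theta\}$ has Littlestone dimension at most $\ell$,
where $\ell\ge1$. Then $\HH=\{h_\theta:\theta\in\Theta\}$ has a proper scheme of
size $O\big((p^2+\ell\log\log 4rn)\log 2r\big)$ for samples of size $n$. In
particular, $\HH$ is in $\NP$.
\end{theorem}

\begin{proof}
Let $h_\theta$ be consistent with $S$, and write $w=w_\theta$. Let $V$ be the set
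of vectors $\phi_j(x)$ for instances $x$ of $S$ and $1\le j\le r$. A member of $V$
can be named by one example and $O(\log 2r)$ bits.

We first describe a region that contains $w$ and on which all the relevant signs
are constant. Let $\Lambda=V^\perp$, which is determined by at most $p$ members of
$V$, and let
\[
C=\big\{v\in\Lambda^\perp:\ \sgn\langle v,a\rangle\in\{0,\sgn\langle w,a\rangle\}
\text{ for all } a\in V\big\}.
\]
This is a pointed polyhedral cone, and it contains the projection of $w$ onto
$\Lambda^\perp$. By Carath\'eodory's theorem, that projection is a combination,
with strictly positive coefficients, of unit vectors $u_1,\ldots,u_q$ on extreme
rays of $C$, where $0\le q\le p$. Given $\Lambda$, each $u_i$ is determined by one
sign bit and at most $p-1$ members of $V$ that are orthogonal to it. Hence
\[
K=\Lambda+\{\alpha_1u_1+\cdots+\alpha_qu_q:\ \alpha_1,\ldots,\alpha_q>0\}
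\]
contains $w$, and can be described by $O(p^2)$ examples and $O(p^2\log 2r)$ bits.

For a fixed $a\in V$, the nonzero numbers among
$\langle u_1,a\rangle,\ldots,\langle u_q,a\rangle$ all have the same sign.
Therefore $\sgn\langle v,a\rangle$ is the same for all $v\in K$.

Next let $\Theta_K=\{\theta':w_{\theta'}\in K\}$, a set known to the receiver.
Apply Theorem~\ref{thm:online} to the class
$\GG=\{g_{\theta'}:\theta'\in\Theta_K\}$ and to the sample of at most $rn$ pairs
$(x,j)$, with $x$ from $S$, labeled by $g_\theta$. (If $\GG$ has only one member,
nothing needs to be sent.) Each example of this sample can be named by one
example of $S$ and $O(\log 2r)$ bits. The receiver obtains a function
$g\in\cl{\GG}$ that agrees with $g_\theta$ on all these pairs.

Let $J$ be the closure of $\{(g_{\theta'},h_{\theta'}):\theta'\in\Theta_K\}$. It is
compact, so its projection onto the first coordinate is $\cl{\GG}$. The receiver
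returns any $h$ with $(g,h)\in J$, and this $h$ lies in $\cl{\HH}$.

By the definition of $J$, some $\theta'\in\Theta_K$ has $g_{\theta'}=g$ on the
pairs above and $h_{\theta'}=h$ on the instances of $S$. On each such instance,
$\theta'$ and $\theta$ supply the same arguments to $F$. So $h$ agrees with
$h_\theta$ on $S$. Adding the costs of the two stages gives the stated size.
\end{proof}

\section{The agnostic case}

The same certificates can show that a sample is nearly realizable.

\begin{theorem}
Suppose $\HH$ has a proper $(k,s)$-scheme for samples of size $n$. Then from any
sample of size $n$, realizable or not, one can select at most $k$ examples and
$s+1$ bits that determine a member of $\cl{\HH}$ with the fewest errors on the
sample. Moreover, for any given $t$, the statement that some member of $\HH$ makes
at most $t$ errors on the two parties' combined sample has certificates of size
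$k+s+O(\log 2n)$.
\end{theorem}

\begin{proof}
Let $h\in\HH$ make the fewest errors. This is also the minimum over $\cl{\HH}$.
Compress the subsample that $h$ labels correctly, using one extra bit to signal
the case where this subsample is empty. The reconstructed hypothesis is correct
wherever $h$ is, so it also attains the minimum. For the certificate, append the
numbers of errors that it makes on $S_a$ and on $S_b$. Each party checks its own
number, and checks that the sum is at most $t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Assouad(1983)]{Assouad83}
P.~Assouad.
Densit\'e et dimension.
{\em Annales de l'Institut Fourier}, 33(3):233--282, 1983.

\bibitem[Balcan et~al.(2012)]{BBFM12}
M.-F. Balcan, A.~Blum, S.~Fine, and Y.~Mansour.
Distributed learning, communication complexity and privacy.
In {\em COLT}, 2012.

\bibitem[Chazelle and Welzl(1989)]{CW89}
B.~Chazelle and E.~Welzl.
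Quasi-optimal range searching in spaces of finite VC-dimension.
{\em Discrete \& Computational Geometry}, 4:467--489, 1989.

\bibitem[Clarkson(1988)]{Clarkson88}
K.~L. Clarkson.
A randomized algorithm for closest-point queries.
{\em SIAM Journal on Computing}, 17(4):830--847, 1988.

\bibitem[Floyd and Warmuth(1995)]{FW95}
S.~Floyd and M.~Warmuth.
Sample compression, learnability, and the Vapnik--Chervonenkis dimension.
{\em Machine Learning}, 21(3):269--304, 1995.

\bibitem[Freund(1995)]{Freund95}
Y.~Freund.
Boosting a weak learning algorithm by majority.
{\em Information and Computation}, 121(2):256--285, 1995.

\bibitem[Ghazi et~al.(2021)]{GGKM21}
B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi.
Sample-efficient proper PAC learning with approximate differential privacy.
In {\em STOC}, 2021.

\bibitem[Hanneke et~al.(2021)]{HLM21}
S.~Hanneke, R.~Livni, and S.~Moran.
Online learning with simple predictors and a combinatorial characterization of
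minimax in 0/1 games.
In {\em COLT}, 2021.

\bibitem[Haussler(1995)]{Haussler95}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded
Vapnik--Chervonenkis dimension.
{\em Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.

\bibitem[Kane et~al.(2019)]{KLMY19}
D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff.
On communication complexity of classification problems.
In {\em COLT}, pages 1903--1943, 2019. arXiv:1711.05893.

\bibitem[Littlestone(1988)]{Littlestone88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold
algorithm.
{\em Machine Learning}, 2(4):285--318, 1988.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~Warmuth.
Relating data compression and learnability.
Manuscript, 1986.

\bibitem[Moran et~al.(2015)]{MSWY15}
S.~Moran, A.~Shpilka, A.~Wigderson, and A.~Yehudayoff.
Compressing and teaching for low VC-dimension.
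In {\em FOCS}, 2015.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
{\em Journal of the ACM}, 63(3), 2016.

\bibitem[Sauer(1972)]{Sauer72}
N.~Sauer.
On the density of families of sets.
{\em Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Simon(2020)]{Simon20}
P.~Simon.
Type decomposition in NIP theories.
{\em Journal of the European Mathematical Society}, 22(2), 2020.

\bibitem[Talagrand(1994)]{Talagrand94}
M.~Talagrand.
Sharper bounds for Gaussian and empirical processes.
{\em Annals of Probability}, 22(1):28--76, 1994.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~Vapnik and A.~Chervonenkis.
On the uniform convergence of relative frequencies of events to their
probabilities.
{\em Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\bibitem[Welzl(1988)]{Welzl88}
E.~Welzl.
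Partition trees for triangle counting and other range searching problems.
In {\em Symposium on Computational Geometry}, 1988.

\end{thebibliography}

\appendix

\section{Table of results}
\label{app:table}

\begin{center}
\begin{tabular}{|l|l|c|}\hline
{\bf Class} & {\bf Size of certificate and of proper scheme} & {\bf Theorem}\\\hline
Finite, VC-dimension $d$ & $O\big(d\log(2+\frac1d\log|\HH|)\big)$ & \ref{thm:finite}\\
~~~ over $\{0,1\}^b$ & $O(d\log b)$ & \ref{thm:finite}\\
~~~ with $|\HH|\le2^{{\rm poly}(d)}$ & $O(d\log d)$ & \ref{thm:finite}\\\hline
Littlestone dimension $\ell$, any domain & $O(\ell+d\log\log n)$ & \ref{thm:online}\\
~~~ combined with linear separators & $O(\log\log n)$, for fixed $\ell,p,r$ & \ref{thm:mixed}\\\hline
VC-dimension $d$, any domain & whether ${\rm polylog}(n)$ suffices is open & \\\hline
\end{tabular}
\end{center}

\noindent
Sizes count examples plus bits. For infinite classes, the reconstructed
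hypothesis lies in the closure $\cl{\HH}$, which is all that a certificate
requires.

\end{document}
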